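# Reflection Proof of the Regret Bound for Dynamic Principal Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main theorem of Chu, Huang and Lin on dynamic principal projection (DPP), a regret bound for online multi-label classification. Its proof leaves the hardest step to the classical analysis of online ridge regression, which passes through leverage scores, determinants and eigenvalues. We give a self-contained proof that needs none of them. The proof follows a single integral, which is never evaluated. Reflection about the current regressor shows that the integral cannot increase, and Jensen's inequality bounds it from below. The resulting theorem is two-sided and holds for every regularization parameter. It implies the published bound, with better constants, for the regularization used in the published proof, and examples show that some restriction on the regularization is necessary. We also prove the accompanying cost-sensitive bound without its monotonicity assumption.

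## 1 Introduction

In online multi-label classification, a learner predicts a set of labels for each instance of a stream and then observes the correct set. When there are many labels, it is useful to predict a short code and to decode the labels from it. Principal label space transformation (PLST) [12] does so in the batch setting by projecting onto the principal components of the labels. Dynamic principal projection (DPP), due to Chu, Huang and Lin [5], learns both the projection and the regressor online.

The main theorem on DPP [5, Theorem 3] bounds its regret against PLST. One part of the bound pays for using a changing projection and is elementary. The other part is the logarithmic regret of online ridge regression, for which the authors refer to lecture notes [2]. Any real simplification must therefore address ridge regression.

The proofs that we know for ridge regression measure each example by its leverage score and then bound the sum of these scores by matrix analysis. The aim of this work is to remove both stages. In their place we use the fact that a quadratic function takes equal values at two points placed symmetrically about its minimizer.

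Section 2 recalls the setting and the earlier proofs. Section 3 presents the reflection argument and the regret theorem. Section 4 treats the cost-sensitive guarantee, and Section 5 shows why the regularization parameter has to enter the statement. Section 6 concludes. The complete proof of the main theorem consists of Appendices A.1 and A.2 and uses no result from the references.

## 2 Preliminaries and Related Work

The data form a sequence $(x_t,y_t)\in\mathbb R^d\times\mathbb R^K$ for $t=1,\dots,T$. In DPP, $y_t$ is a vector of $\pm1$ labels divided by $\sqrt K$, but the regret analysis uses only its norm. An *encoder* is a matrix $P\in\mathbb R^{M\times K}$ with orthonormal rows. The error of an encoder $P$ and a regressor $W\in\mathbb R^{d\times M}$ in iteration $t$ is
$$
\ell^{(t)}(W,P)=\|W^\top x_t-Py_t\|^2+\|(I-P^\top P)y_t\|^2 .
$$

Fix a regularization parameter $\lambda>0$, and let $H_t\in\mathbb R^{d\times K}$ be the ridge regression solution from features to labels:
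$$
A_tH_t=\sum_{i<t}x_iy_i^\top,\qquad A_t=\lambda I+\sum_{i<t}x_ix_i^\top . \tag{1}
$$
DPP with principal basis correction draws an encoder $P_t$ from a distribution $\Gamma_t$ and uses the regressor $H_tP_t^\top$. As in [5], the regret is analyzed for an arbitrary given sequence of distributions $\Gamma_t$.

The offline reference is PLST. Its encoder $P^*$ minimizes $\sum_t\|(I-P^\top P)y_t\|^2$. Its regressor is $W_\#=H^*(P^*)^\top$, where $H^*$ minimizes $\sum_t\|H^\top x_t-y_t\|^2$. The expected regret is
$$
\mathcal R=\sum_{t=1}^T\Big(\mathbb E_{P_t\sim\Gamma_t}\,\ell^{(t)}(H_tP_t^\top,P_t)-\ell^{(t)}(W_\#,P^*)\Big).
$$
The difference between the two subspaces is measured in the spectral norm:
$$
\Delta_t=\|D_t\|_2,\qquad D_t=\mathbb E_{P_t\sim\Gamma_t}[P_t^\top P_t]-(P^*)^\top P^* .
$$

Theorem 3 of [5] assumes that, for all $t$,
$$
\|x_t\|\le1,\qquad \|y_t\|\le1,\qquad \|H_t^\top x_t-y_t\|^2\le\epsilon . \tag{2}
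$$
Its first assertion is
$$
\mathcal R\le(1+\epsilon)\sum_{t=1}^T\Delta_t+\frac M2\|H^*\|_F^2+2\epsilon Md\log\Big(1+\frac Td\Big). \tag{3}
$$
Its second assertion is that $\mathcal R/T\to0$ when $\Delta_t\to0$ and $\|H^*\|_F$ stays bounded. The statement does not specify $\lambda$, a point to which we return in Section 3.2.

The ridge regression bound behind (3) is classical; see Azoury and Warmuth [1, Theorem 4.6] and Cesa-Bianchi and Lugosi [4, Theorem 11.7]. The shortest earlier proof that we know has three stages:

1. A rank-one update of the minimizer expresses the excess loss through the leverage scores $x_t^\top A_{t+1}^{-1}x_t$.
2. The matrix determinant lemma and a logarithmic inequality bound the sum of these scores by $\log\det(A_{T+1}/\lambda)$.
3. The spectral theorem and the arithmetic–geometric mean inequality bound the determinant through the trace.

The last two stages form the elliptical potential lemma, which remains the tool in recent work [11]. Carpentier, Vernade and Abbasi-Yadkori [3] prove that lemma without determinants, using instead the inequalities of Weyl and von Neumann.

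A second family of analyses views ridge regression as exponential weights with a Gaussian prior [8, 9, 13]. Zhdanov and Vovk [15] and Zhdanov and Kalnishkan [14] obtain an exact loss identity in this way. They compute the Gaussian predictive densities, and their logarithmic bound again passes through determinants. The closest precedent for our argument is the analysis of MetaGrad by van Erven and Koolen [7]. It controls the exponential weights potential for quadratic surrogate losses by calculating with the Gaussian posterior.

We take the potential from this second family. Averaging over isotropic perturbations of the comparator is an idea used by Kakade and Ng [9]. Our symmetrization step is the one in the exponential inequality of Hitczenko and de la Peña for conditionally symmetric variables (see [6]). Our contribution is to apply that step about the ridge solution, so that no posterior covariance, leverage score or determinant has to be computed. We are not aware of an earlier proof along these lines.

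## 3 Regret of Dynamic Principal Projection

We first treat a fixed encoder and then let the encoder vary. Table 1 collects the notation.

**Table 1.** Notation used in the proof

| notation | meaning |
|---|---|
| $d,\ K,\ M$ | dimensions of the feature, label and code spaces |
| $z_t\in\mathbb R^M$ | code vector to be predicted |
| $f_t(W)=\lVert W^\top x_t-z_t\rVert^2$ | prediction error of $W$ |
| $W_t$ | online ridge regressor from features to codes |
| $G_t(W)$ | regularized past loss of $W$, minus the past loss of the learner |
| $Z_t$ | integral of $\exp(-G_t/(2\epsilon))$ over $\mathbb R^{d\times M}$ |

### 3.1 Prediction Error for a Fixed Encoder

For a fixed encoder, DPP is online ridge regression with vector targets. The bound that we need is the following form of the classical one.

**Lemma 1.** *Let $\lambda>0$. For $t\le T$, let $x_t\in\mathbb R^d$ with $\|x_t\|\le1$, let $z_t\in\mathbb R^M$, and put $f_t(W)=\|W^\top x_t-z_t\|^2$. Let $W_t$ minimize $\lambda\|W\|_F^2+\sum_{i<t}f_i(W)$, and suppose that $f_t(W_t)\le\epsilon$ for all $t\le T$. Then every $W\in\mathbb R^{d\times M}$ satisfies*
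$$
\sum_{t=1}^T\big(f_t(W_t)-f_t(W)\big)\le\lambda\|W\|_F^2+\epsilon Md\log\Big(1+\frac T{\lambda d}\Big). \tag{4}
$$
*If $W$ minimizes $\sum_{t=1}^Tf_t$, the left side is nonnegative.*

The idea is to give each regressor a weight that is exponential in its lead over the learner. The two regressors $W_t+V$ and $W_t-V$ enter iteration $t$ with equal weights. One of them may gain on the learner, but their combined weight cannot grow, so neither can the total weight. A regressor with a large lead would share that lead with its neighbors and make the total too large. Appendix A.1 gives the proof.

### 3.2 Regret for a Varying Encoder

The error of DPP is an affine function of $P_t^\top P_t$, so replacing $P_t$ by $P^*$ changes its expectation by at most $(1+\epsilon)\Delta_t$. This reduction is from [5], where it is carried out separately for the two error terms. Together with Lemma 1, it yields the main theorem.

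**Theorem 2.** *Let $\lambda>0$ and assume (2).*

1. *For every $T$,*
$$
-(1+\epsilon)\sum_{t=1}^T\Delta_t\;\le\;\mathcal R\;\le\;(1+\epsilon)\sum_{t=1}^T\Delta_t+\lambda\|H^*\|_F^2+\epsilon Md\log\Big(1+\frac T{\lambda d}\Big). \tag{5}
$$
*In particular, (3) holds whenever $\frac12\le\lambda\le\frac M2$.*

2. *If $\Delta_t\to0$ and $\|H^*\|_F\le h^*$ for all $T$, then $\mathcal R/T\to0$.*

The proof is in Appendix A.2. An upper bound alone would give only $\limsup\mathcal R/T\le0$, and the lower bound in (5) supplies the other half of the limit. Like [5], part 2 treats $(\Delta_t)$ as a single sequence. If $P^*$ changes with the horizon, the hypothesis is to be read as $\frac1T\sum_{t\le T}\Delta_t\to0$, which is all that either proof uses.

Theorem 2 covers both conventions for the regularization that appear in [5, Section 3.4].

- The ridge objective there has the penalty $\frac12\|W\|_F^2$ at the parameter value used in the experiments, and the proof there invokes a ridge bound with the same coefficient $\frac12$. This is $\lambda=\frac12$ in (1), for which Theorem 2 gives (3) for every $M$.
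- The closed-form solution there omits the factor $\frac12$ and corresponds to $\lambda=1$. Theorem 2 then gives (3) for every $M\ge2$. In the remaining case $\lambda=M=1$, inequality (3) is false, as Section 5 shows, and (5) corrects it.

The factor $M$ in (4) and (5) is not inherent in the method. Appendix B removes it by using all orthogonal transformations of the code space in place of one reflection. This recovers the classical constant and extends (3) to $\frac1{2M}\le\lambda\le\frac M2$.

## 4 Extension to General Cost Functions

The cost-sensitive variant of DPP rests on a separate inequality [5, Theorem 5], which bounds a general cost by the same two kinds of error. It can also be proved directly.

Let $c$ be a real function on pairs of vectors in $\{\pm1\}^K$ with $c(y,y)=0$. Given a label vector $y$ and a prediction $\hat y$, let $u^{(k)}$ agree with $y$ in the first $k$ coordinates and with $\hat y$ in the others. Let $\bar u^{(k)}$ be $u^{(k)}$ with coordinate $k$ negated. The label weights of [5], which follow an idea of Li and Lin [10], are
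$$
\delta^{(k)}=\big|c(y,\bar u^{(k)})-c(y,u^{(k)})\big|,\qquad C=\operatorname{diag}\big(\sqrt{\delta^{(1)}},\dots,\sqrt{\delta^{(K)}}\big).
$$

**Theorem 3.** *Let $P$ be an encoder, $\hat z\in\mathbb R^M$ a predicted code and $o\in\mathbb R^K$ a reference point. Put $\hat y=\operatorname{sign}(P^\top\hat z+o)$, with ties broken arbitrarily, and $y'=Cy-o$. Then*
$$
c(y,\hat y)\le\|\hat z-Py'\|^2+\|(I-P^\top P)y'\|^2 .
$$

The proof, in Appendix A.3, keeps the telescoping sum of [5] and the orthogonal decomposition of [12]. In [5], the cost is first identified exactly with a weighted Hamming loss, which requires that correcting a label never raise the cost. Only an inequality is needed, so both the identification and the assumption can be dropped.

## 5 Necessity of Restricting the Regularization

The right side of (3) does not involve $\lambda$. One may ask whether the restriction on $\lambda$ in Theorem 2 could be removed by a better proof. It could not.

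**Proposition 4.** *Fix $M\le K$. For every $\lambda>M/2$, and also for some arbitrarily small $\lambda>0$, there are data satisfying (2) and distributions $\Gamma_t$ for which (3) fails.*

Both examples, given in Appendix A.4, have one feature and a constant label vector. For instance, with $\lambda=M=1$ and $T=1000$, the first has $\mathcal R\ge200$, while the right side of (3) is less than $139$. The examples do not affect the vanishing of the average regret, which Theorem 2 establishes for every fixed $\lambda>0$.

## 6 Conclusion

We proved the regret theorem for DPP from first principles. The symmetry of a quadratic function, the inequality $\cosh s\le e^{s^2/2}$ and Jensen's inequality replace the matrix analysis of online ridge regression. The proof also makes the role of the regularization explicit and provides the lower bound needed for the average regret to converge.

The reflection requires the regressor to be an exact minimizer. It therefore does not apply directly to principal basis transform, the faster approximate update of [5], whose analysis is a natural direction for future work.

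## References

1. Azoury, K.S., Warmuth, M.K.: Relative loss bounds for on-line density estimation with the exponential family of distributions. Machine Learning **43**(3), 211–246 (2001)
2. Bartlett, P.: Online convex optimization: ridge regression, adaptivity. Lecture notes, UC Berkeley (2008)
3. Carpentier, A., Vernade, C., Abbasi-Yadkori, Y.: The elliptical potential lemma revisited. arXiv:2010.10182 (2020)
4. Cesa-Bianchi, N., Lugosi, G.: Prediction, Learning, and Games. Cambridge University Press (2006)
5. Chu, H.-M., Huang, K.-H., Lin, H.-T.: Dynamic principal projection for cost-sensitive online multi-label classification. arXiv:1711.05060 (2017)
6. de la Peña, V.H., Klass, M.J., Lai, T.L.: Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. Annals of Probability **32** (2004)
7. van Erven, T., Koolen, W.M.: MetaGrad: multiple learning rates in online learning. In: NIPS 2016 (2016)
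8. van der Hoeven, D., van Erven, T., Kotłowski, W.: The many faces of exponential weights in online learning. In: COLT 2018 (2018)
9. Kakade, S.M., Ng, A.Y.: Online bounds for Bayesian algorithms. In: NIPS 2004 (2004)
10. Li, C.-L., Lin, H.-T.: Condensed filter tree for cost-sensitive multi-label classification. In: ICML 2014, pp. 423–431 (2014)
11. Pai, C.-F., Zheng, Y.: Online nonstochastic prediction: logarithmic regret via predictive online least squares. arXiv:2605.04364 (2026)
12. Tai, F., Lin, H.-T.: Multilabel classification with principal label space transformation. Neural Computation **24**(9), 2508–2542 (2012)
13. Vovk, V.: Competitive on-line statistics. International Statistical Review **69**(2), 213–248 (2001)
14. Zhdanov, F., Kalnishkan, Y.: An identity for kernel ridge regression. arXiv:1112.1390 (2011)
15. Zhdanov, F., Vovk, V.: Competing with Gaussian linear experts. arXiv:0910.4683 (2009)

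## Appendix A. Proofs of the Results

### A.1 Proof of Lemma 1

We may assume $\epsilon>0$, since the case $\epsilon=0$ follows by letting $\epsilon\downarrow0$. For $1\le t\le T+1$, define
$$
G_t(W)=\lambda\|W\|_F^2+\sum_{i<t}\big(f_i(W)-f_i(W_i)\big),\qquad Z_t=\int_{\mathbb R^{d\times M}}e^{-G_t(W)/(2\epsilon)}\,dW .
$$
Since $G_1(W)=\lambda\|W\|_F^2$, we have $0<Z_1<\infty$.

*Reflection.* The function $G_t$ is quadratic with minimizer $W_t$, so $G_t(W_t+V)=G_t(W_t-V)$. Writing $q=W_t^\top x_t-z_t$ and $v=V^\top x_t$, we get
$$
G_{t+1}(W_t\pm V)=G_t(W_t+V)+\|v\|^2\pm2\langle q,v\rangle .
$$
Substitute $W=W_t+V$ and $W=W_t-V$ in $Z_{t+1}$, and average the two integrals:
$$
Z_{t+1}=\int e^{-G_t(W_t+V)/(2\epsilon)}\;e^{-\|v\|^2/(2\epsilon)}\cosh\frac{\langle q,v\rangle}{\epsilon}\;dV\;\le\;Z_t . \tag{6}
$$
The inequality holds because $\cosh s\le e^{s^2/2}$ and $\langle q,v\rangle^2\le\|q\|^2\|v\|^2\le\epsilon\|v\|^2$. Hence $Z_{T+1}\le Z_1$.

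*Averaging.* Fix $W$, put $\kappa=1+T/(\lambda d)$, and let $V$ be uniform on the sphere $\|V\|_F=\rho$. By symmetry, the entries of $V$ are centered and uncorrelated, with variance $\rho^2/(Md)$. Thus the terms linear in $V$ have mean zero, and $\mathbb E\|V^\top x_t\|^2=\rho^2\|x_t\|^2/d\le\rho^2/d$. It follows that
$$
\mathbb E\,G_{T+1}(W+V)=G_{T+1}(W)+\lambda\rho^2+\sum_{t=1}^T\mathbb E\|V^\top x_t\|^2\le G_{T+1}(W)+\kappa\lambda\rho^2 .
$$
Apply Jensen's inequality on each such sphere and integrate over $\rho$:
$$
Z_1\ge Z_{T+1}\ge e^{-G_{T+1}(W)/(2\epsilon)}\int e^{-\kappa\lambda\|V\|_F^2/(2\epsilon)}\,dV=e^{-G_{T+1}(W)/(2\epsilon)}\,\kappa^{-Md/2}\,Z_1 .
$$
The equality comes from rescaling $V$ by $\sqrt\kappa$. Cancelling $Z_1$ and taking logarithms gives $-G_{T+1}(W)\le\epsilon Md\log\kappa$, which is (4).

*Nonnegativity.* We have $G_1(W_1)=0$ and $G_{t+1}(W_{t+1})\le G_{t+1}(W_t)=G_t(W_t)$. Therefore $G_{T+1}(W_{T+1})\le0$, and so $\sum_tf_t(W_t)\ge\sum_tf_t(W_{T+1})\ge\min_W\sum_tf_t(W)$. ∎

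### A.2 Proof of Theorem 2

Take $z_t=P^*y_t$ in Lemma 1, and write $r_t=H_t^\top x_t-y_t$. Multiplying the normal equation (1) on the right by $(P^*)^\top$ gives the normal equation for the targets $z_i$, so $W_t=H_t(P^*)^\top$. In the same way, the normal equation for $H^*$ shows that $W_\#$ minimizes $\sum_tf_t$. The lemma applies because $f_t(W_t)=\|P^*r_t\|^2\le\epsilon$.

For every encoder $P$, the matrix $P^\top P$ is an orthogonal projection, and so
$$
\ell^{(t)}(H_tP^\top,P)=\|y_t\|^2+r_t^\top P^\top P\,r_t-y_t^\top P^\top P\,y_t .
$$
Adding and subtracting $\ell^{(t)}(W_t,P^*)$ in the definition of $\mathcal R$ therefore gives
$$
\mathcal R=\sum_{t=1}^T\big(r_t^\top D_tr_t-y_t^\top D_ty_t\big)+\sum_{t=1}^T\big(f_t(W_t)-f_t(W_\#)\big).
$$
By (2), the first sum is at most $(1+\epsilon)\sum_t\Delta_t$ in absolute value. By Lemma 1 and $\|W_\#\|_F\le\|H^*\|_F$, the second lies between $0$ and $\lambda\|H^*\|_F^2+\epsilon Md\log(1+T/(\lambda d))$. This proves (5).

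If $\frac12\le\lambda\le\frac M2$, then $1+T/(\lambda d)\le(1+T/d)^2$, and (3) follows. For part 2, divide (5) by $T$. Since $\Delta_t\to0$ implies $\frac1T\sum_{t\le T}\Delta_t\to0$, both bounds tend to zero. ∎

### A.3 Proof of Theorem 3

Put $\tilde y=P^\top\hat z+o$. We claim that, for every $k$,
$$
c(y,u^{(k-1)})-c(y,u^{(k)})\le\big(\tilde y[k]-\sqrt{\delta^{(k)}}\,y[k]\big)^2 .
$$
If $\hat y[k]=y[k]$, the left side is zero. Otherwise $u^{(k-1)}=\bar u^{(k)}$ and $\tilde y[k]\,y[k]\le0$, so the left side is at most $\delta^{(k)}$ and the right side is at least $\delta^{(k)}$.

Since $u^{(0)}=\hat y$ and $u^{(K)}=y$, summing over $k$ gives $c(y,\hat y)\le\|\tilde y-Cy\|^2$. Finally,
$$
\tilde y-Cy=P^\top(\hat z-Py')-(I-P^\top P)y' .
$$
The two terms are orthogonal and $P^\top$ preserves norms, which proves the theorem. ∎

### A.4 Proof of Proposition 4

Take $d=1$ and $y_t=y=(1,\dots,1)^\top/\sqrt K$. Let $P^*$ be an encoder whose row space contains $y$, and let every $\Gamma_t$ be concentrated on $P^*$. Then all reconstruction errors and all $\Delta_t$ vanish.

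*Large $\lambda$.* If $\lambda>M/2$, choose $b>0$ with $\lambda/(\lambda+b)>M/(2b)$. For $T\ge b$, set $x_t=\sqrt{b/T}$. The reference has zero error, and $\|H^*\|_F^2=T/b$. By (1),
$$
H_t^\top x_t-y=-\frac{\lambda}{\lambda+(t-1)b/T}\,y,
$$
so (2) holds with $\epsilon=1$, and
$$
\mathcal R=\sum_{s=0}^{T-1}\frac{\lambda^2}{(\lambda+sb/T)^2}\ge\int_0^T\frac{\lambda^2\,ds}{(\lambda+sb/T)^2}=\frac{\lambda T}{\lambda+b}.
$$
The right side of (3) is $MT/(2b)+2M\log(1+T)$, which is smaller for large $T$. The numerical example in Section 5 has $b=4$.

*Small $\lambda$.* We use geometrically growing features, in the spirit of [13, Theorem 3]. Set $x_t=2^{t-T}$ and $\lambda=x_1^2/3$. Then $A_t=x_t^2/3$ and $\sum_{i<t}x_i=x_t-x_1$, so
$$
H_t^\top x_t-y=(2-3\cdot2^{1-t})\,y .
$$
Thus (2) holds with $\epsilon=4$, and the total error of the learner is at least $4T-24$. The reference does no worse than the zero regressor, whose total error is $T$. Hence $\mathcal R\ge3T-24$.

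On the other hand, $\|H^*\|_F=\sum_tx_t/\sum_tx_t^2\le2$. The right side of (3) is therefore at most $2M+8M\log(1+T)$, which is smaller for large $T$. The parameter $\lambda=4^{1-T}/3$ tends to zero as $T$ grows. ∎

## Appendix B. Removing the Code Dimension

This refinement is not needed for Theorem 2. We show that (4), and hence (5), holds with $\epsilon d$ in place of $\epsilon Md$.

Define $Z_t$ with $\epsilon/M$ in place of $\epsilon$. For every orthogonal $M\times M$ matrix $O$, the substitution $V\mapsto VO$ preserves both Lebesgue measure and the value of
$$
G_t(W_t+V)=G_t(W_t)+\lambda\|V\|_F^2+\sum_{i<t}\|V^\top x_i\|^2 .
$$
Average over a uniformly random $O$. The last two factors of the integrand in (6) become
$$
e^{-M\|v\|^2/(2\epsilon)}\;\mathbb E\cosh\langle a,\theta\rangle,\qquad a=\frac{M\|v\|}{\epsilon}\,q,
$$
where $\theta$ is uniform on the unit sphere of $\mathbb R^M$.

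A Gaussian vector $g\sim N(0,I/M)$ can be written as $\sqrt S\,\theta$, with $S$ independent of $\theta$ and $\mathbb ES=1$. The function $s\mapsto\cosh(\beta\sqrt s)$ is convex on $[0,\infty)$ for every real $\beta$, since its power series has nonnegative coefficients. Jensen's inequality gives
$$
\mathbb E\cosh\langle a,\theta\rangle\le\mathbb E\cosh\langle a,g\rangle=e^{\|a\|^2/(2M)}\le e^{M\|v\|^2/(2\epsilon)} .
$$
So $Z_{t+1}\le Z_t$ still holds, and the averaging step now gives $-G_{T+1}(W)\le\epsilon d\log\kappa$, as claimed.

Finally, $\kappa\le1+2MT/d\le(1+T/d)^{2M}$ when $\lambda\ge\frac1{2M}$. Hence (3) holds throughout the range $\frac1{2M}\le\lambda\le\frac M2$. ∎
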